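# Sharp Prior-Information Bounds for Full-Form Model-Free Adaptive Control of Stable Multivariable Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*—This note determines, to leading order, how much must be known about a plant before full-form model-free adaptive control (MFAC) can regulate it. The plants have $m$ inputs, $m$ outputs and exponentially fading memory. Their steady-state map differs from an unknown orthogonal matrix by an $\varepsilon$-Lipschitz map, $0<\varepsilon<1$. Regulation means convergence and Lyapunov stability of the error, from rest, for set-point changes of bounded size. We prove the following. i) The number of bits of prior knowledge that is necessary and sufficient, with no limit on the pseudo orders, is
$$\frac{m^2}{4}\log_2\frac{2}{1+\sqrt{1-\varepsilon^2}}+O(m^{4/3}\log m).$$
ii) The coefficient of $m^2$, always below $1/4$, is approached with pseudo orders independent of $m$ and without diagonal dominance. iii) If the compact form is used, or if the controller must work for every large weight $\lambda$, the coefficient is unbounded as $\varepsilon\to1$.

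## I. INTRODUCTION

MFAC replaces a nonlinear plant by a linear relation among input and output increments, and estimates the coefficients of that relation on line [1], [2]. The method still uses prior knowledge. With one input, the designer must supply one bit, the sign of the control gain.

For multivariable systems it has been unclear what should replace this bit. Hou and Jin [1] assume a diagonally dominant pseudo Jacobian matrix (PJM) with fixed signs. Zhang [3] proposed a full-form law and argued that a nonsingular input block with fixed signs is enough when $\lambda>\lambda_{\min}$. Conclusions of this type were later questioned in [4]. These works leave a basic question open. Once diagonal dominance is dropped, how much knowledge of the coupling does MFAC need, and does the full form need less than the compact form?

The closest earlier results concern finite families of controllers. Mårtensson [5] showed that finitely many static gains suffice to make every nonsingular matrix Hurwitz. Anderson *et al.* [6] showed how to cover a set of linear plants by finitely many controllers. For nonlinear plants, [7] and [8] give regulators when a contracting gain or a nonsingular polytope of Jacobians is already known. We know of no earlier determination of the exponential growth rate of the smallest family for nonlinear plants and controllers of unrestricted order.

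Put
$$h(\varepsilon)=\frac14\log_2\frac{2}{1+\sqrt{1-\varepsilon^2}}. \tag{1}$$
For the stable plants of Section II, and regulation in the sense of Definition 1, the contributions are as follows.

1) We construct tunings of the law in [3] that need $h(\varepsilon)m^2+O(m)$ bits. Exponential convergence is proved with the estimator running.

2) We prove a lower bound with the same leading term, for all pseudo orders. It rests on a new volume inequality on the orthogonal group (Lemma 2).

3) We show that the compact form, and the requirement "for all $\lambda>\lambda_{\min}$", cost unboundedly many bits per matrix entry when $m\to\infty$ and then $\varepsilon\to1$.

The construction uses four classical ideas: random covering, the probability of a spectral gap on the circle [9], the view of robust stabilization as analytic interpolation [10], and geometrically spaced time constants [11]. Bounding volume by a vector field of large divergence is familiar from Cheeger-type inequalities. No stability claim of [1]–[4] is used.

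Section II describes the plants. Section III gives the design and the bounds. Section IV contains examples and Section V concludes. The longer proofs are in Appendices A–D.

## II. A FAMILY OF MULTIVARIABLE NONLINEAR SYSTEMS

Throughout, $m\ge2$, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, and $\imath=\sqrt{-1}$. The Haar probability measure on the orthogonal group $O(m)$ is $\mathbb P$. The symbol $c_*$ denotes absolute constants.

Consider
$$y(i+1)=C\big(y(i),\dots,y(i-n_y),u(i),\dots,u(i-n_u)\big), \tag{2}$$
where $u(i),y(i)\in\mathbb R^m$ and the orders are unknown. Let $g$ be the steady-state map. The plant starts *at rest*: for some $u_0$, we have $u(i)=u_0$ for $i<0$ and $y(i)=g(u_0)$ for $i\le0$. Write $\Delta u(i)=u(i)-u(i-1)$, and likewise $\Delta y(i)$. Fix known constants $a\ge0$, $0<b<1$ and $0<\varepsilon<1$.

*Assumption 1:* For every input applied from rest,
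$$|y(i+1)-g(u(i))|\le a\sum_{k=0}^{i}b^k|\Delta u(i-k)|. \tag{3}$$

*Assumption 2:* There is an unknown $Q\in O(m)$ such that, for all $u,u'$,
$$|g(u)-g(u')-Q(u-u')|\le\varepsilon|u-u'|. \tag{4}$$

The set of these plants is denoted by $\mathcal P(m,\varepsilon)$.

*Remark 1:* Assumption 1 holds for some $a,b$ if $C$ is Lipschitz and its Lipschitz constants in the output arguments sum to less than one. Delays and nonminimum-phase behavior are allowed.

*Remark 2:* Suppose $g$ is $L$-Lipschitz and $\langle g(u)-g(u'),Q(u-u')\rangle\ge\sigma|u-u'|^2$, with $0<\sigma<L$. After the output is multiplied by $\sigma/L^2$, (4) holds with $\varepsilon^2=1-\sigma^2/L^2$. Up to scaling, these families therefore contain every Lipschitz steady-state map that is strongly monotone after an orthogonal change of coordinates. By polar decomposition, this includes every nonsingular linear map.

## III. MFAC DESIGN AND THE INFORMATION IT NEEDS

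### A. The Controller

Let $y^d$ be a constant set point and $e(i)=y^d-y(i)$. Let $\Delta L(i)$ stack $\Delta y(i),\dots,\Delta y(i-l_y+1),\Delta u(i),\dots,\Delta u(i-l_u+1)$. The full-form MFAC of [3] updates the PJM estimate $\hat\Phi=[\hat\Phi_1,\dots,\hat\Phi_{l_y+l_u}]$ by
$$\hat\Phi(i)=\hat\Phi(i-1)+\frac{[\Delta y(i)-\hat\Phi(i-1)\Delta L(i-1)]\Delta L^T(i-1)}{\mu+|\Delta L(i-1)|^2} \tag{5}$$
and applies
$$\Delta u(i)=\xi(i)\Big[\rho_{l_y+1}e(i)-\sum_{k=1}^{l_y}\rho_k\hat\Phi_k(i)\Delta y(i-k+1)-\sum_{k=2}^{l_u}\rho_{l_y+k}\hat\Phi_{l_y+k}(i)\Delta u(i-k+1)\Big], \tag{6}$$
where $\xi=(\lambda I+\hat\Phi_{l_y+1}^T\hat\Phi_{l_y+1})^{-1}\hat\Phi_{l_y+1}^T$.

A *tuning* is a choice of $l_y\ge0$, $l_u\ge1$, $\lambda,\mu>0$, $\rho_k\in(0,1]$ and $\hat\Phi(0)$. The compact form is the case $l_y=0$, $l_u=1$.

*Definition 1:* Fix $E>0$. A tuning *regulates* a plant if, from every rest state,

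- (R1) $e(i)\to0$ whenever $|e(0)|\le E$;
- (R2) $\sup_i|e(i)|\to0$ as $e(0)\to0$.

*Definition 2:* $\mathcal B(m,\varepsilon)$ is the base-2 logarithm of the size of the smallest list of tunings such that each plant in $\mathcal P(m,\varepsilon)$ is regulated by a member of the list.

Up to rounding, $\mathcal B$ is the number of yes-or-no facts about the plant that the designer needs. The facts may be of any kind.

We identify sequences with power series in the delay $q$. Put $K=\rho_{l_y+1}\xi(0)$ and
$$A_y(q)=\sum_{k=1}^{l_y}\rho_k\xi(0)\hat\Phi_k(0)q^{k-1},\qquad A_u(q)=I+\sum_{k=2}^{l_u}\rho_{l_y+k}\xi(0)\hat\Phi_{l_y+k}(0)q^{k-1}.$$
Then (6) reads
$$A_u\Delta u+A_y\Delta y=Ke+r, \tag{7}$$
where $r$ is caused by the drift $\kappa(i)=\|\hat\Phi(i)-\hat\Phi(0)\|$. As long as the drift is at most one, there is a constant $c$, independent of $\mu$, with
$$\begin{aligned}|r(i)|&\le c\,\kappa(i)\Big(|e(i)|+\sum_{k=1}^{l_y}|\Delta y(i-k+1)|+\sum_{k=2}^{l_u}|\Delta u(i-k+1)|\Big),\\ \kappa(i+1)&\le\kappa(i)+\frac c\mu\big(|\Delta y(i+1)|^2+|\Delta L(i)|^2\big).\end{aligned} \tag{8}$$
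Let $z(i)=\Delta y(i+1)$. Since $(1-q)e=e(0)-qz$, multiplying (7) by $1-q$ gives
$$D\Delta u+Nz=Ke(0)+(1-q)r, \tag{9}$$
where $D=(1-q)A_u$ and $N=q[K+(1-q)A_y]$. Note that $D(0)=I$, $N(0)=0$, $D(1)=0$ and $N(1)=K$.

### B. Design and Stability Analysis

Choose $\varepsilon'\in(\varepsilon,1]$ and set
$$l=\Big\lceil\frac{35}{\varepsilon'-\varepsilon}\Big\rceil,\qquad \tau=\max\Big\{1,\frac{al}{1-b}\Big\},\qquad \tau_j=2^j\tau,$$
$$v(q)=\frac ql\sum_{j=1}^l\frac1{1+\tau_j(1-q)},\qquad \chi(q)=\prod_{j=1}^l\frac{1+\tau_j(1-q)}{1+\tau_j}. \tag{10}$$
For $U\in O(m)$, let $\mathcal T(U)$ be a tuning with
$$D=\chi(1-v)I,\qquad N=\chi vU. \tag{11}$$
These are polynomials of degree at most $l$, and they take the required values at $q=0$ and $q=1$, with $K=\chi(1)U$. To realize them, take
$$l_y=l-1,\quad l_u=l,\quad \rho_k=\tfrac12,\quad \hat\Phi_{l_y+1}(0)=U^T,\quad \lambda=\frac1{2\chi(1)}-1.$$
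The other blocks of $\hat\Phi(0)$ are $K^{-1}$ times the corresponding coefficients of $A_y=(N/q-K)/(1-q)$ and $A_u=D/(1-q)$.

*Theorem 1:* There is a set $\mathcal U\subset O(m)$, depending only on $m$ and $\varepsilon'$, with
$$\log_2|\mathcal U|\le h(\varepsilon')m^2+c_*m,$$
and there are constants $\mu_0$, $c_1$ and $\beta>1$, depending only on $\varepsilon,\varepsilon',a,b$, with the following property. For every plant in $\mathcal P(m,\varepsilon)$ there is $U\in\mathcal U$ such that $\mathcal T(U)$ with $\mu\ge\mu_0E^2$ gives
$$|e(i)|+|\Delta u(i)|\le c_1\beta^{-i}|e(0)| \tag{12}$$
from every rest state, whenever $|e(0)|\le E$. In particular, $u$ and $y$ are bounded.

*Proof:* See Appendix A.

### C. The Matching Lower Bound

The first lemma shows that adaptation cannot restore (R2) if the initial tuning is unstable.

*Lemma 1:* Suppose a tuning regulates the plant $y(i+1)=g(u(i))$, and $g$ is affine with nonsingular slope $G$ near some point. Then $K$ is nonsingular and $\det(D(q)+N(q)G)\ne0$ for $|q|<1$.

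*Proof:* See Appendix B.

The second lemma is purely geometric. Let $\mathcal L_t$, $0\le t\le1$, be a continuous path of $m$-dimensional subspaces of $\mathbb R^m\times\mathbb R^m$, from $\mathcal L_0=\{x=0\}$ to $\mathcal L_1=\{y=0\}$. Define the *clearance* $\vartheta(Q)\in[0,\pi/2]$ of $Q\in O(m)$ by
$$\cos\vartheta(Q)=\max\{2\langle y,Qx\rangle:\ (x,y)\in\mathcal L_t,\ |x|^2+|y|^2=1,\ 0\le t\le1\}. \tag{13}$$
It is zero exactly when some $\mathcal L_t$ meets the graph of $Q$ nontrivially.

*Lemma 2:* For every such path and every $\theta\in(0,\pi/2]$,
$$\mathbb P(\vartheta\ge\theta)\le\big(\cos\tfrac\theta2\big)^{m^2/2}\exp(c_*m^{4/3}\ln m). \tag{14}$$

*Proof:* See Appendix C.

*Theorem 2:* For all $m\ge2$ and $0<\varepsilon<1$, and for all $a,b,E$ as above,
$$h(\varepsilon)m^2-c_*m^{4/3}\ln m\ \le\ \mathcal B(m,\varepsilon)\ \le\ h(\varepsilon)m^2+c_*m. \tag{15}$$

*Proof:* The upper bound follows from Theorem 1 by letting $\varepsilon'\downarrow\varepsilon$.

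For the lower bound we first build one test plant for each $Q$. Take a smooth $f$ with $|f'|\le1$, $f(s)=s$ near $0$, and $f(s)=0$ for $s\ge1$. The map $\psi(x)=f(|x|)x/|x|$ is smooth and 1-Lipschitz. It equals $x$ near $0$ and vanishes outside the unit ball. Let $\Gamma_1,\Gamma_2,\dots$ be dense in $\{\Gamma:\|\Gamma\|\le\varepsilon\}$, and let $u_1,u_2,\dots$ be points at mutual distances at least 3. Put
$$g_Q(u)=Qu+\sum_j\Gamma_j\psi(u-u_j).$$
The plant $y(i+1)=g_Q(u(i))$ lies in $\mathcal P(m,\varepsilon)$. Near $u_j$ it is affine with nonsingular slope $Q+\Gamma_j$.

Suppose a tuning regulates $g_Q$. By Lemma 1 and Hurwitz's theorem,
$$\det(D(q)+N(q)G)\ne0\qquad(|q|<1,\ \|G-Q\|\le\varepsilon). \tag{16}$$
Here no limit vanishes identically, because the determinant is 1 at $q=0$. Since $K$ is nonsingular, (16) also holds at $q=1$.

Let $\theta=\arcsin\varepsilon$ and
$$\mathcal L_t=\{(x,y):D(t)x+\cos\theta\,N(t)y=0\}.$$
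By (16) these equations have rank $m$ for all $t\in[0,1]$. So $\mathcal L_t$ is a path as in Lemma 2, and it does not depend on $Q$.

Every nonzero $(x,y)\in\mathcal L_t$ satisfies $|\cos\theta\,y-Qx|>\varepsilon|x|$. Otherwise $x\ne0$ and $\cos\theta\,y=Gx$ for a rank-one perturbation $G$ of $Q$ with $\|G-Q\|\le\varepsilon$, contrary to (16). Squaring gives
$$2\langle y,Qx\rangle<\cos\theta\,(|x|^2+|y|^2).$$
Hence $\vartheta(Q)\ge\theta$.

Thus the matrices $Q$ served by one tuning lie in a set whose measure obeys (14). For an admissible list these sets cover $O(m)$. Since $(\cos\frac\theta2)^{m^2/2}=2^{-h(\varepsilon)m^2}$, the lower bound follows. ∎

*Remark 3:* Taking $\varepsilon'=1$ in Theorem 1 gives one set $\mathcal U$, of $m^2/4+O(m)$ bits, for all plants covered by Assumption 1 and Remark 2. Only the scalar design parameters depend on $\sigma,L,a,b$. By Theorem 2, no constant below $1/4$ works for all ratios $L/\sigma$.

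*Remark 4:* The proofs use only (7)–(9) and the realizability of (11). They therefore also apply to the law with the scalar denominator $\lambda+\|\hat\Phi_{l_y+1}\|^2$. Keeping the matrix inverse does not change the leading term in (15).

### D. Comparison with the Compact Form

Define $\mathcal B_0(m,\varepsilon)$ as in Definition 2, under either of the following restrictions:

- (a) every tuning in the list is of compact form;
- (b) the pseudo orders are arbitrary, but each plant must be regulated by some member of the list for all sufficiently large $\lambda$, its other parameters being fixed.

Restriction (b) is the form in which MFAC stability theorems are usually stated.

*Theorem 3:* In both cases,
$$\liminf_{m\to\infty}\frac{\mathcal B_0(m,\varepsilon)}{m^2}\ge\frac1{128}\log_2\frac1{1-\varepsilon^2}-c_*. \tag{17}$$

*Proof:* See Appendix D.

Since $h(\varepsilon)<1/4$, the past-increment terms in (6) reduce the required information by an unbounded factor as $\varepsilon\to1$. Requiring the law to work for all large $\lambda$ gives up this advantage.

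## IV. EXAMPLES

*Example 1:* The memoryless linear plants with gains
$$G_1=\frac12\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad G_2=\frac12\begin{bmatrix}1&2\\2&1\end{bmatrix}$$
both lie in $\mathcal P(2,1/2)$. They are nonsingular and have the same signs. The function $\det(D+NG)$ equals 1 at $q=0$ and $\det K\det G$ at $q=1$. Since $\det G_1=-\det G_2$, Lemma 1 shows that no tuning regulates both. This is the classical determinant obstruction for integral control [12]. So the $m^2$ signs do not suffice, although about $m^2/4$ well-chosen bits do.

*Example 2:* Table I evaluates (1). For small $\varepsilon$, $h(\varepsilon)\sim\varepsilon^2/(16\ln2)$. The values are limits as $m\to\infty$, and the lower bound in (15) is informative only for large $m$.

TABLE I Bits per Entry of the Coupling Matrix

| $\varepsilon$ | 0.1 | 0.3 | 0.5 | 0.8 | 0.95 | $\to1$ |
|---|---|---|---|---|---|---|
| $h(\varepsilon)$ | 0.0009 | 0.0084 | 0.0250 | 0.0805 | 0.1520 | 0.25 |

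## V. CONCLUSION

On the family $\mathcal P(m,\varepsilon)$, stable regulation by full-form MFAC needs $h(\varepsilon)m^2$ bits of prior knowledge to leading order, and that many suffice. Equivalently, a supervisor that searches among tunings must carry $2^{h(\varepsilon)m^2+o(m^2)}$ candidates if one of them is to regulate the plant. The lower bound does not apply to schemes that acquire the information by probing, or through transients that violate (R2). The true size of the error term in (15) remains open.

## APPENDIX A

Proof of Theorem 1:

*Step 1: Probability of a spectral gap.* For $0<\phi<\pi$, let $\mathcal G_\phi$ be the set of orthogonal matrices whose eigenvalues $e^{\imath\omega}$ all satisfy $|\omega|\le\pi-\phi$. We claim that
$$\mathbb P(\mathcal G_\phi)\ge2^{-m}\big(\cos\tfrac\phi2\big)^{m(m-1)/2}. \tag{18}$$
On $SO(m)$, let $\omega_j\in[0,\pi]$ be the $\lfloor m/2\rfloor$ rotation angles and put $x_j=\sin^2(\omega_j/2)$. By Weyl's formula [13], the $x_j$ have density proportional to
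$$\prod_{j<k}(x_j-x_k)^2\prod_jx_j^{\mp1/2}(1-x_j)^{-1/2},$$
with the upper sign for even $m$. The event $\mathcal G_\phi$ says that all $x_j\le\alpha:=\cos^2(\phi/2)$. Substituting $x_j\to\alpha x_j$ shows that its probability on $SO(m)$ is
$$\alpha^{m(m-1)/4}\,\mathbb E\prod_j\Big(\frac{1-x_j}{1-\alpha x_j}\Big)^{1/2}\ \ge\ \alpha^{m(m-1)/4}\,\mathbb E\prod_j(1-x_j).$$
The last product equals $2^{-m}\det(I+Q)$. This determinant vanishes off $SO(m)$. Its mean on $O(m)$ is 1, because every nonempty principal minor of $Q$ has mean zero. This proves (18).

*Step 2: The set $\mathcal U$.* Let $\theta'=\arcsin\varepsilon'$ and $\phi=\theta'+1/m$. By volume comparison, $O(m)$ has a $1/(2m)$-net in the spectral norm with at most $(5m)^{m^2}$ points.

Draw $\lfloor m^2\ln(5m)/\mathbb P(\mathcal G_\phi)\rfloor+1$ independent Haar matrices. By the union bound, with positive probability each net point $Q_0$ has $UQ_0\in\mathcal G_\phi$ for some drawn $U$. Fix such a draw as $\mathcal U$.

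A perturbation of norm $1/(2m)$ keeps each eigenvalue within $1/(2m)$ of the spectrum of a normal matrix. So for every $Q\in O(m)$, some $U\in\mathcal U$ has $UQ\in\mathcal G_{\theta'}$. The bound on $|\mathcal U|$ follows from (18), since $\ln\cos(\phi/2)$ is Lipschitz on $[0,(\pi+1)/2]$.

*Step 3: Frequency bounds.* Let $|q|\le1$, $\gamma=5/l$ and $p_j=1/(1+\tau_j(1-q))$. Since $\operatorname{Re}(1-q)\ge0$,
$$0\le\operatorname{Re}p_j\le1,\qquad |\operatorname{Im}p_j|\le\min\Big\{\tau_j|1-q|,\frac1{\tau_j|1-q|}\Big\},\qquad |(1-q)p_j|\le\frac1{\tau_j}.$$
The second bounds sum to at most 4 and the third to at most $1/\tau$. Hence $|v-s|\le\gamma$ for some $s\in[0,1]$, and $|(1-q)v|\le1/(l\tau)$.

Choose $U\in\mathcal U$ with $UQ\in\mathcal G_{\theta'}$, and let $\zeta$ be an eigenvalue of $UQ$. Both $\zeta$ and $\bar\zeta$ are at distance at least $\varepsilon'$ from the negative real axis. Therefore $|1-s+s\zeta|\ge\varepsilon'\bar s$, where $\bar s=\max\{s,1-s\}\ge1/2$. As $7\gamma\le\varepsilon'-\varepsilon$,
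$$|1-v+v\zeta|\ge(\varepsilon'-4\gamma)\bar s\ge(\varepsilon+3\gamma)\bar s,\qquad \varepsilon|v|\le(\varepsilon+2\gamma)\bar s.$$
The matrix $M=(1-v)I+vUQ$ is normal. It is thus invertible on the closed disc, with $\|M^{-1}\|\le1/\gamma$ and
$$\varepsilon\|vM^{-1}\|\le1-\gamma,\qquad \frac a{1-b}\|(1-q)vM^{-1}\|\le\frac\gamma{25}.$$
By continuity and compactness in $(q,\zeta)$, there is $\beta\in(1,1/b)$, depending only on $\varepsilon,\varepsilon',a,b$, such that $v$, $\chi^{-1}$ and $M^{-1}$ are analytic and uniformly bounded on $|q|\le\beta$, and
$$\varepsilon\sup_{|q|\le\beta}\|vM^{-1}\|+\frac a{1-b\beta}\sup_{|q|\le\beta}\|(1-q)vM^{-1}\|\le1-\frac\gamma2. \tag{19}$$

*Step 4: The adaptive loop.* In this step, constants $c$ depend only on $\varepsilon,\varepsilon',a,b$. Put $\|x\|_n^2=\sum_{i=0}^n\beta^{2i}|x(i)|^2$. In this norm, the gain of a causal filter is at most its supremum on $|q|\le\beta$.

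Let $d(i)=y(i+1)-g(u(i))$. By (3) and (4),
$$z=Q\Delta u+w+(1-q)d,\qquad \|w\|_n\le\varepsilon\|\Delta u\|_n,\qquad \|d\|_n\le\frac a{1-b\beta}\|\Delta u\|_n.$$
Equations (9) and (11) give
$$\Delta u=-vM^{-1}Uw-(1-q)vM^{-1}Ud+(\chi M)^{-1}[Ke(0)+(1-q)r].$$
By (19), $\|\Delta u\|_n\le c(|e(0)|+\|r\|_n)$. Also $\|z\|_n\le c\|\Delta u\|_n$. Solving (7) for $e$, we obtain
$$\|e\|_n+\|\Delta u\|_n\le c(|e(0)|+\|r\|_n). \tag{20}$$

Suppose $\kappa(i)\le\delta\le1$ for $i\le n$. Then (8) gives $\|r\|_n\le c\delta(\|e\|_n+\|\Delta u\|_n)$. Fix $\delta$ so small that this term is absorbed in (20). Then
$$\|e\|_n+\|\Delta u\|_n\le c_1|e(0)|.$$
The second line of (8) now yields $\kappa(n+1)\le cE^2/\mu$, which is at most $\delta$ if $\mu_0$ is large. Since $\kappa(0)=0$, induction gives the last display for every $n$. This implies (12). ∎

## APPENDIX B

Proof of Lemma 1:

If $Ke(0)=0$ for some $e(0)\ne0$, then neither the input nor the estimate ever changes, and (R1) fails. So $K$ is nonsingular.

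Let $P=D+NG$, and suppose $\det P$ has a zero in the open unit disc. The rational matrix $P^{-1}=\sum_iH_iq^i$ then has a pole there. Let $1/R<1$ be the least modulus of a pole, and let $n+1$ be the highest order of a pole on that circle. Put $\omega(i)=(i+1)^nR^i$.

By partial fractions, $\|H_i\|/\omega(i)$ is bounded and does not tend to zero. Hence there are a unit vector $x$ and $c_2>0$ such that $|H_iKx|\ge c_2\omega(i)$ for infinitely many $i$.

Start at rest at the given point, with $e(0)=\delta x$. We claim that there are $c_3,\delta_1>0$, independent of $\delta$ and $i$, such that
$$|\Delta u(i)-\delta H_iKx|\le c_3(\delta\omega(i))^3\qquad\text{whenever }\delta\omega(i)\le\delta_1. \tag{21}$$

Assume (21) at all earlier times, with $c_3\delta_1^2\le1$. Then $|\Delta u(j)|\le c\delta\omega(j)$ for $j<i$. Here and below, $c$ does not depend on $c_3$ or $\delta_1$. Since $\omega(j)\le R^{j-i}\omega(i)$, the input has stayed in the affine region if $\delta_1$ is small. Summing geometric series and using (8), we get for $j\le i$
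$$|e(j)|\le c\delta\omega(j),\qquad \kappa(j)\le c(\delta\omega(j))^2,\qquad |r(j)|\le c(\delta\omega(j))^3.$$
Because $N(0)=0$, equation (9) holds up to time $i$ with $z=G\Delta u$. The left side of (21) is therefore at most
$$c\sum_{j\le i}\omega(i-j)(\delta\omega(j))^3\le c(\delta\omega(i))^3\sum_{k\ge0}(k+1)^nR^{-2k}.$$
This fixes $c_3$, then $\delta_1$, and proves (21) by induction.

Decrease $\delta_1$ so that $c_3\delta_1^2\le c_2/2$. Along the infinite sequence of times found above, take $\delta=\delta_1/\omega(i)$, which tends to zero. Then $|\Delta u(i)|\ge c_2\delta_1/2$. So $|e(i+1)-e(i)|=|G\Delta u(i)|$ is bounded away from zero, contradicting (R2). ∎

## APPENDIX C

Proof of Lemma 2:

We construct flows on $O(m)$ that expand volume at a rate near $m^2/4$ while losing clearance at a controlled speed. As the total volume is one, the set of large clearance must be small. Put
$$\Lambda(Q)=-2\ln\cos\frac{\vartheta(Q)}2\in[0,\ln2],\qquad \Omega_s=\{Q:\Lambda(Q)\ge s\}.$$
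The function $\Lambda$ is continuous, so $\Omega_s$ is compact. We must show that
$$\ln\mathbb P(\Omega_s)\le-sm^2/4+c_*m^{4/3}\ln m. \tag{22}$$

*Step 1: Motion of the clearance.* Fix $(x,y)$ with $|x|^2+|y|^2=1$, and write $2\langle y,Qx\rangle=\cos\varphi$ with $\varphi\in[0,\pi]$. Then $|Qx\pm y|^2=1\pm\cos\varphi$. Along a curve $\dot Q=XQ$ with $X$ skew-symmetric,
$$|\dot\varphi\sin\varphi|=|\langle y-Qx,X(y+Qx)\rangle|\le\|X\|\sin\varphi$$
whenever $0<\varphi<\pi$. So $\varphi$ changes at speed at most $\|X\|$. The same holds for $\vartheta$, which is a minimum of such angles.

*Step 2: The vector fields.* If $\vartheta(Q)>0$, the map $(x,y)\mapsto Qx-y$ is a bijection from $\mathcal L_t$ to $\mathbb R^m$. Define the matrix $Z=Z_t(Q)$ by
$$Z(Qx-y)=Qx+y,\qquad(x,y)\in\mathcal L_t.$$
It is jointly continuous, and smooth in $Q$. Moreover $Z_0=-I$, $Z_1=I$ and
$$\|Z\|\le\cot(\vartheta/2)=(e^\Lambda-1)^{-1/2}\le\Lambda^{-1/2}. \tag{23}$$
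If the columns of $\binom{F_1}{F_2}$ form a basis of $\mathcal L_t$, then $Z=I+2F_2(QF_1-F_2)^{-1}$. With $Z'=Z_t(Q')$, the resolvent identity gives
$$Z'-Z=\tfrac12(I-Z)(Q'-Q)Q'^T(I+Z'). \tag{24}$$
In particular, $\dot Z=\frac12(I-Z)X(I+Z)$ along $\dot Q=XQ$.

On $\{\vartheta>0\}$ define $V_t(Q)=\frac12(Z-Z^T)Q$. By Step 1 and (23), along its flow
$$\dot\Lambda=\tan(\vartheta/2)\,\dot\vartheta\ge-1\quad\text{almost everywhere}. \tag{25}$$

To compute the divergence, let $X_{jk}=(\mathbf e_j\mathbf e_k^T-\mathbf e_k\mathbf e_j^T)/\sqrt2$ for $j<k$, where the $\mathbf e_j$ are the coordinate vectors. The fields $X_{jk}Q$ form an orthonormal frame and preserve Haar measure. For any matrices $A,B$, direct expansion gives
$$\sum_{j<k}\langle X_{jk},AX_{jk}B\rangle_F=\tfrac12\big(\operatorname{tr}A\operatorname{tr}B-\langle A,B\rangle_F\big).$$
Taking $A=I-Z$ and $B=I+Z$, we find
$$\operatorname{div}V_t=\tfrac14\big(m^2-m-(\operatorname{tr}Z)^2+\|Z\|_F^2\big). \tag{26}$$

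The expansion rate is thus nearly $m^2/4$ or more wherever $f_t=\operatorname{tr}Z_t/m$ is small. Since $f_0=-1$ and $f_1=1$, each $Q$ has a suitable $t$. However, $t$ depends on $Q$, and the flows for different $t$ could overlap. The next step prevents this.

*Step 3: A separated decomposition.* Let $\eta=m^{-1/3}$ and $s\ge\eta^2$, and suppose $\mathbb P(\Omega_s)>0$. Call two subsets of $\Omega_s$ *separated* if, for some $t$, $f_t>\eta$ on one and $f_t<-\eta$ on the other.

By (23) and (24), $|f_t(Q)-f_t(Q')|\le2\eta^{-2}\|Q-Q'\|$ on $\Omega_s$. Points of separated sets are therefore more than $\eta^3=1/m$ apart. By volume comparison, a family of pairwise separated nonempty sets has at most $(3m)^{m^2}$ members.

Let $S\subset\Omega_s$ be a Borel set of positive measure. The two sets
$$\{t:\ \mathbb P(S\cap\{\pm f_t>\eta\})>\mathbb P(S)/2\}$$
are disjoint, and they are open in $[0,1]$ by Fatou's lemma. One contains $0$ and the other contains $1$. By connectedness, some $t=t(S)$ lies in neither. Split $S$ into
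$$S^\pm=S\cap\{\pm f_t>\eta\},\qquad S^0=S\cap\{|f_t|\le\eta\}.$$
Then $\mathbb P(S^\pm)\le\mathbb P(S)/2$.

Put $n=\lceil m^2\log_2(3m)\rceil+2$. Start with the single active set $\Omega_s$ and perform $n$ rounds. In each round, treat every active set $S$ as follows.

- If $\mathbb P(S^0)\ge\mathbb P(S)/(4n)$, retire $S$ and *keep* $S^0$ with the label $t(S)$.
- Otherwise discard $S^0$, and replace $S$ by those of $S^+,S^-$ that have positive measure.

The discarded sets have total measure at most $\mathbb P(\Omega_s)/4$. The sets still active at the end are pairwise separated, and each has measure at most $2^{-n}\mathbb P(\Omega_s)$. Their total measure is thus also at most $\mathbb P(\Omega_s)/4$.

So the retired sets carry at least half of the measure of $\Omega_s$, and the kept sets have total measure at least $\mathbb P(\Omega_s)/(8n)$. Any two kept sets are separated, by the split at their last common ancestor.

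*Step 4: Expansion.* Suppose $s\ge\eta^2+\eta^4$. Move each kept set for time $\eta^4$ along the field $V_t$ given by its label. By (25), all trajectories exist and stay in $\Omega_{s-\eta^4}$. On that set, $\|Z_{t'}\|\le1/\eta$ for every $t'$.

Along any of these trajectories $\dot Q=XQ$, with $\|X\|\le1/\eta$ and $\operatorname{tr}X=0$. Hence, for every $t'$,
$$|\dot f_{t'}|=\frac{|\operatorname{tr}(XZ_{t'}^2)|}{2m}\le\frac1{2\eta^3}.$$
So each $f_{t'}$ changes by at most $\eta/2$. This has two consequences. First, the images of different kept sets are disjoint. Second, $|f_t|\le3\eta/2$ during the motion of a set with label $t$, so (26) gives $\operatorname{div}V_t\ge m^2/4-m^{4/3}$ there. Liouville's formula yields
$$\mathbb P(\Omega_{s-\eta^4})\ge\frac1{8n}\exp\big[\eta^4(m^2/4-m^{4/3})\big]\,\mathbb P(\Omega_s). \tag{27}$$

For any $s\in[\eta^2,\ln2]$, apply (27) $\lfloor(s-\eta^2)/\eta^4\rfloor\le m^{4/3}$ times. Since probabilities are at most one,
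$$\ln\mathbb P(\Omega_s)\le-sm^2/4+m^{4/3}(2+\ln8n).$$
For $s<\eta^2$ the right side is positive, so the inequality holds trivially. This proves (22), and hence (14). ∎

## APPENDIX D

Proof of Theorem 3:

*Step 1: Reduction to one gain.* Suppose a member of the list serves the plant $g_Q$ from the proof of Theorem 2. Then there is a nonsingular matrix $J$, depending only on that member, such that
$$\det(sI+JG)\ne0\qquad(\operatorname{Re}s>0,\ \|G-Q\|\le\varepsilon). \tag{28}$$
In case (a), take $J=K$ and $q=1/(1+s)$ in (16).

In case (b), take $J=\rho_{l_y+1}\hat\Phi_{l_y+1}^T(0)$, which is nonsingular because $K$ is. With $q=1-s/\lambda$, the matrix $\lambda(D+NG)$ tends to $sI+JG$ locally uniformly as $\lambda\to\infty$. Then (28) follows from (16) and Hurwitz's theorem.

Write $J^{-1}=U_1WU_2$, with $U_1,U_2$ orthogonal and $W=\operatorname{diag}(w_j)$, $0<w_1\le\dots\le w_m$. Put $H=U_1^TQU_2^T$, which is Haar distributed when $Q$ is. By (28), $F=sW+H$ stays nonsingular under every real perturbation of norm at most $\varepsilon$.

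*Step 2: Constraints on $H$.* The matrix $F$ has at most two singular values below $\varepsilon$. Otherwise $|Fx|\le\varepsilon|x|$ on a three-dimensional complex subspace. That subspace contains a nonzero common root of the quadratic forms $x^Tx$ and $(Fx)^T(Fx)$. After scaling, $x=x_1+\imath x_2$ with $x_1,x_2$ orthonormal. Also $Fx=y_1+\imath y_2$ with $y_1\perp y_2$ and $|y_1|=|y_2|\le\varepsilon$. Subtracting the real matrix $y_1x_1^T+y_2x_2^T$, of norm at most $\varepsilon$, makes $F$ singular. This is a contradiction.

By continuity the same count holds at $s=\imath t$, $t>0$. Put
$$\delta=\sqrt{1-\varepsilon^2},\qquad T=(\delta^2I+t^2W^2)^{-1/2},\qquad S=tT(H^TW-WH)T.$$
Then $T(F^*F-\varepsilon^2I)T=I+\imath S$ has at most two negative eigenvalues. Since $S$ is real and skew-symmetric, at most four of its singular values exceed one. Also $\|\delta S\|\le2$. Hence $\|\delta S\|_F^2\le\delta^2m+16$.

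Take $m\ge16/\delta^2$, $p=\lfloor m/8\rfloor$ and $t=\delta/w_p$. We have
$$\delta S_{jk}=(\delta T_{jj})(tw_kT_{kk})\Big(H_{kj}-\frac{w_j}{w_k}H_{jk}\Big).$$
For $j\le p<k$, each of the first two factors is at least $1/\sqrt2$. Therefore
$$\sum_{j\le p<k\le2p}\Big(H_{kj}-\frac{w_j}{w_k}H_{jk}\Big)^2\le8\delta^2m. \tag{29}$$

*Step 3: Probability of (29).* For $2n\le m$, the leading $n\times n$ block $Y$ of a Haar orthogonal matrix has density [13], [14]
$$\pi^{-n^2/2}\prod_{j=0}^{n-1}\frac{\Gamma((m-j)/2)}{\Gamma((m-n-j)/2)}\ \det(I-Y^TY)^{(m-2n-1)/2}$$
on $\|Y\|<1$. Take $n=2p\le m/4$. The constant is at most $(m/2\pi)^{n^2/2}$, and the determinant factor is at most $\exp(-m\|Y\|_F^2/8)$. So the density is at most $16^{p^2}$ times that of independent $\mathcal N(0,4/m)$ entries.

Under this Gaussian law, condition on the entries $H_{jk}$ in (29). The $p^2$ entries $H_{kj}$ must then lie in a given ball of radius $\delta\sqrt{8m}$. That ball has volume at most $(16\pi e\delta^2m/p^2)^{p^2/2}$, and the density of these entries is at most $(m/8\pi)^{p^2/2}$. Since $m\le16p$, the Haar probability of (29) is at most $(c_*\delta)^{p^2}$.

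The list must serve every $g_Q$, so $\mathcal B_0\ge p^2\log_2(1/(c_*\delta))$. As $p^2/m^2\to1/64$, (17) follows. ∎
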